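# Leakage and Cluster Points: Near-Optimal Preconditioning from a Few Rounds of Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral limited-memory preconditioner (sLMP) is often built from eigenpairs computed with a few parallel rounds of matrix–vector products. The computed eigenvectors leak out of the dominant subspace, and experiments indicate that this leakage decides which cluster points are effective. We determine how much leakage is unavoidable and what it costs. For a positive definite spectrum $\lambda_1\ge\dots\ge\lambda_n$, a rank $2\le k<n/2$ and a number of rounds $q$, we define explicit numbers $\rho_1\ge\dots\ge\rho_n$ from the degree-$q$ orthogonal polynomial of $\lambda_{k+1},\dots,\lambda_n$. First, we construct an sLMP $H$ from $q$ rounds of $O(qk)$ products, without knowing the spectrum, such that with probability at least $0.97$ we have $\lambda_i(HA)/\lambda_n(HA)\le C\rho_i/\lambda_n$ for all $i$. Each eigenvector receives a computable cluster point, and one common cluster point suffices for the condition number. Second, we consider arbitrary adaptive algorithms with $q$ rounds of at most $ck/q^2$ products, which may know the spectrum and return any positive definite preconditioner. If $\lambda_{n-k}\le2\lambda_n$, as for low-rank updates of the identity, then on a randomly rotated matrix their ratios are at least $c\rho_{3i-2}/\lambda_n$ with probability at least $2/5$. The constants are absolute, and the construction is analysed in exact arithmetic. We also give a spectrum on which one round yields a bounded condition number, while single-pass Nyström preconditioning improves it by at most a constant factor.

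**Keywords.** spectral limited-memory preconditioner, cluster point, eigenvector leakage, randomized eigensolvers, matrix–vector complexity

**MSC codes.** 65F08, 65F15, 68W20, 68Q17

## 1. Introduction

In variational data assimilation, a symmetric positive definite (SPD) Hessian $A$ is available only through products with vectors, and each product requires model integrations. Many products can be formed simultaneously, but few can be formed one after another. A preconditioner for the conjugate gradient (CG) method must therefore be built from a small number of rounds of products [8]. A common choice is sLMP [17], which uses approximate dominant eigenpairs to move the largest eigenvalues to a cluster point $\theta$.

For exact eigenpairs, Diouane et al. [10] identified several effective cluster points in $[\lambda_n,\lambda_{k+1}]$. Small errors in the eigenpairs are covered by the perturbation analyses in [16, 11]. Elzayyadi and Tabeart [12] bounded the effect of rounding and of eigenpair errors on the action of sLMP, and minimized these bounds over $\theta$. Their experiments also revealed a distinction that the bounds do not capture. Large errors within the dominant subspace did little harm, whereas *leakage* into its complement could make the cluster points of [10] ineffective. Their sensitivity-based cluster point requires the eigenvector errors, which are usually unknown.

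Condition-number bounds are available for particular randomized constructions. For $A=B+\mu I$, Nyström preconditioning gives a bounded condition number once the sketch size is a constant multiple of the effective dimension $\operatorname{tr}(BA^{-1})$ [15]. Block Krylov versions are studied in [5]. The closest upper bounds to ours are those of Balabanov et al. [3]. With $q$ rounds, the trailing eigenvalues enter their a priori estimate through $(k^{-1}\sum_{j\ge k}p(\lambda_j)^2)^{1/(2q)}$, where $p(\lambda)=\lambda(\lambda-\mu)^{q-1}$ is a fixed polynomial. Lower bounds are known for low-rank approximation [2, 19, 13] and for solving linear systems [9], on spectra chosen to be hard. These results leave open the question behind the choice of cluster point. Given a spectrum and a budget of rounds and products, how good can a preconditioner be, and can sLMP reach that quality?

We answer this question up to absolute constants in the preconditioned eigenvalues and a factor $O(q^3)$ in the number of products. The number of rounds is the same in the upper and lower bounds. Let $\varphi_q$ be the degree-$q$ orthonormal polynomial for the counting measure on $\lambda_{k+1},\dots,\lambda_n$. The squared leakage of the $j$th eigenvector is governed by $1/(1+k\varphi_q(\lambda_j)^2)$, and the attainable condition number by

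$$
\frac{\rho_1}{\lambda_n}=\frac1{\lambda_n}\max\Big\{\lambda_{k+1},\ \max_{j\le k}\frac{\lambda_j}{1+k\varphi_q(\lambda_j)^2}\Big\}.
$$

Theorem 3.4 attains this value, together with a corresponding bound on every other eigenvalue, by an sLMP with computable cluster points. Theorem 3.10 shows that no preconditioner of any form does better on the same spectrum, apart from a factor three in the eigenvalue index. The two bounds match when $\lambda_{n-k}\le2\lambda_n$, and also whenever $\rho_1>2\lambda_{k+1}$. In the remaining case our condition number is within a constant of the value $\lambda_{k+1}/\lambda_n$ obtained with exact eigenpairs.

Section 2 introduces the computational model and the numbers $\rho_i$. Section 3 proves the upper and lower bounds, Section 4 evaluates them on model spectra, and Section 5 concludes.

## 2. Background

Let $A=Q\Lambda Q^T\in\mathbb R^{n\times n}$ be SPD, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\lambda_1\ge\dots\ge\lambda_n$. For SPD $H$, we list the eigenvalues $\lambda_i(HA)$ in decreasing order and write $\kappa(HA)=\lambda_1(HA)/\lambda_n(HA)$. The letters $C$ and $c$ denote positive absolute constants, which we do not optimize. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

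Given orthonormal vectors $\widehat v_i$ and positive numbers $\widehat\lambda_i$, the sLMP with cluster points $\theta_i>0$ is

$$
H=I-\sum_i\Big(1-\frac{\theta_i}{\widehat\lambda_i}\Big)\widehat v_i\widehat v_i^T. \tag{2.1}
$$

The usual form [17, 10, 12] has all $\theta_i$ equal.

**Definition 2.1.** A *$(q,m)$-algorithm* chooses $X_r\in\mathbb R^{n\times m}$ and receives $AX_r$, for $r=1,\dots,q$. It then returns an SPD matrix $H$. Each choice, and the output, may be any measurable function of a random seed and the earlier answers.

We write $\kappa_{\rm opt}(\Lambda;q,m)$ for the infimum of the numbers $\kappa$ such that some $(q,m)$-algorithm achieves $\kappa(HA)\le\kappa$ with probability at least $2/3$ for every orthogonal $Q$. That algorithm may depend on $\Lambda$.

Throughout, $q\ge1$, $2\le k<n/2$, and $L=\lambda_{k+1}$.

**Definition 2.2.** Let $\pi$ minimize $\sum_{j>k}p(\lambda_j)^2$ over monic polynomials $p$ of degree $q$, and set

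$$
\tau^{2q}=\frac1k\sum_{j>k}\pi(\lambda_j)^2,\qquad
\eta_j^2=\frac{\tau^{2q}}{\tau^{2q}+\pi(\lambda_j)^2}\quad(j\le k),
$$

with $\eta_j=0$ if $\tau=0$. Let $\rho_1\ge\dots\ge\rho_k$ be the numbers $\max\{L,\lambda_j\eta_j^2\}$, $j\le k$, in decreasing order. For $i>k$, let $\rho_i=\lambda_i$.

When $\tau>0$, we have $\varphi_q=\pi/(\sqrt k\,\tau^q)$, which gives the formula in the introduction.

We take the zeros of $\pi$ in $[0,L]$. This is possible because moving a zero to the nearest point of that interval does not increase the sum. Hence

$$
(\lambda/2)^q\le\pi(\lambda)\le\lambda^q\qquad(\lambda\ge2L). \tag{2.2}
$$

Treating $\lambda\le2T$ and $\lambda>2T$ separately, we obtain

$$
\frac{\lambda}{1+\pi(\lambda)^2/T^{2q}}\le2T\qquad(\lambda\ge0,\ T\ge L). \tag{2.3}
$$

In particular,

$$
\rho_1\le2\max\{L,\tau\}. \tag{2.4}
$$

We use two published estimates. First, let $\Omega\in\mathbb R^{n\times(2k+1)}$ be Gaussian, let $B\in\mathbb R^{n\times n}$ be fixed, and let $\Pi_{B\Omega}$ be the orthogonal projector onto the range of $B\Omega$. Then

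$$
\mathbb E\|(I-\Pi_{B\Omega})B\|_F^2\le2\sum_{j>k}\sigma_j(B)^2; \tag{2.5}
$$

see [18, Theorem 10.5 and its proof] or [13, Theorem 3.1]. Second, let $\widehat\Sigma$ be the sample covariance of $s$ independent $\mathcal N(0,\Sigma)$ vectors, where $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le s$. Then, by [20],

$$
\mathbb E\|\widehat\Sigma-\Sigma\|\le C\sqrt{\operatorname{tr}\Sigma/s}. \tag{2.6}
$$

We also need the following standard consequence of Gaussian concentration.

**Lemma 2.3.** *Let $Z$ be a random quadratic form on a Euclidean space of dimension at most $d$. Suppose that, for each unit vector $x$, $Z(x)$ is distributed as $\sum_lw_lg_l^2$, where the $g_l$ are independent $\mathcal N(0,1)$ variables, $0\le w_l\le1/(1000d)$ and $\sum_lw_l\le1$. Then, with probability at least $0.99$,*

$$
|Z(x)-\mathbb EZ(x)|\le\tfrac12\|x\|^2\quad\text{for all }x.
$$

*Proof.* By [21, Lemma 1], the deviation at a fixed unit vector exceeds $2\|w\|_2\sqrt y+2\|w\|_\infty y$ with probability at most $2e^{-y}$. For $y=10d$, this threshold is below $1/4$. The unit sphere has a $1/4$-net of at most $9^d$ points, and the norm of a quadratic form is at most twice its largest absolute value on the net [24, Chapter 4]. Finally, $2\cdot9^de^{-10d}<0.01$. ∎

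## 3. Cluster-Point and Leakage Analysis

Subsection 3.1 constructs an sLMP whose preconditioned eigenvalues are bounded in terms of the $\rho_i$. Subsection 3.2 shows that leakage imposes the same numbers on every algorithm.

### 3.1. Choice of the Cluster Points

A Rayleigh–Ritz step on the most recently computed vectors would cost another round. Like REVD-ritzit [8], we avoid it by reading eigenvalue estimates from the singular values of a sketch. Since $\pi$ is unknown, we learn a polynomial filter from the same $q$ rounds. The learning step probes the complement of a Krylov space, as in the trace estimator of [4].

**Algorithm 3.1.** Let $s=C_0qk$, where $C_0$ is a sufficiently large absolute integer.

1. Draw independent Gaussian matrices $\Omega_1\in\mathbb R^{n\times(2k+1)}$ and $\Omega_2,\Omega_3,\Omega_4\in\mathbb R^{n\times s}$. In $q$ rounds, compute $A^i\Omega_l$ for $i\le q$ and $l\le4$. Let $\Pi$ be the orthogonal projector onto the range of $[\Omega_1,A\Omega_1,\dots,A^q\Omega_1]$.

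2. Take a base cluster point $\theta\in[\lambda_n,\lambda_{k+1}]$. If none is known in advance, take the smallest Ritz value of $A$ on the range of $\Omega_1$, which lies in this interval by interlacing.

3. For $t>0$ and $p(\lambda)=\sum_{i=0}^qa_i\lambda^i$, define the positive definite quadratic form
$$
N_t(p)=\frac{\|(I-\Pi)p(A)\Omega_2\|_F^2}{ks}+\sum_{i=0}^qa_i^2t^{2i}.
$$
Let $\psi_0,\dots,\psi_q$ be an $N_t$-orthonormal basis and put $K_t=\sum_i\psi_i^2$. Choose the first $t$ in $\theta,2\theta,4\theta,\dots$ for which
$$
1+K_t(\lambda)\ge\Big(\frac{\lambda}{144\,t}\Big)^{2q}\quad\text{for all }\lambda\ge0, \tag{3.1}
$$
and set $K=K_t$.

4. Write the nonnegative polynomial $K$ as $p_1^2+p_2^2$, with $p_1,p_2$ real and of degree at most $q$. Compute the singular values $\sigma_1\ge\sigma_2\ge\cdots$ and left singular vectors $\widehat v_i$ of
$$
Y=\big(p_1(A)\Omega_3+p_2(A)\Omega_4\big)/\sqrt s .
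$$

5. Return the sLMP (2.1) with
$$
\widehat\lambda_i=t(1+\sigma_i^2)^{1/(2q)},\qquad
\theta_i=\max\Big\{\theta,\ \frac{\widehat\lambda_i}{1+\sigma_i^2}\Big\}. \tag{3.2}
$$

Only step 1 accesses $A$. Step 3 works with a Gram matrix of order $q+1$ and a polynomial in one variable. It terminates because $N_t((\lambda/t)^q)\to1$ as $t\to\infty$; see (3.6) below.

In (3.2), $1/(1+\sigma_i^2)$ plays the role of the squared leakage of $\widehat v_i$. The rule keeps the base cluster point unless it lies below the eigenvalue estimate times the squared leakage. Limiting the reduction of an inexact eigenvalue is a familiar safeguard in data assimilation [14], and (3.2) specifies the limit.

We first show that the learned filter is as effective as $\pi$ and that the sketch reproduces it. The latter property is a regularized subspace embedding of the kind studied in [7].

**Lemma 3.2.** *Let $G=I+YY^T$. With probability at least $0.97$,*

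$$
\frac{\lambda_j}{1+K(\lambda_j)}\le C\max\{L,\lambda_j\eta_j^2\}\qquad(j\le k) \tag{3.3}
$$

*and*

$$
\tfrac12\big(I+K(A)\big)\preceq G\preceq\tfrac32\big(I+K(A)\big). \tag{3.4}
$$

*Proof.* The range of $\Pi$ contains that of $\pi(A)\Omega_1$, and $\sum_{j>k}\sigma_j(\pi(A))^2\le k\tau^{2q}$. By (2.5) and Markov's inequality, with probability at least $0.99$,

$$
\|(I-\Pi)\pi(A)\|_F^2\le200k\tau^{2q}.
$$

Condition on $\Omega_1$. The matrices $X=(I-\Pi)p(A)$ with $\deg p\le q$ form a space of dimension at most $q+1$. If $\|X\|_F=1$, then $\|X\Omega_2\|_F^2/s$ is a weighted sum of squared Gaussians, with total weight one and each weight at most $1/s$. Lemma 2.3 shows that, with probability at least $0.99$,

$$
\tfrac12\|X\|_F^2\le\|X\Omega_2\|_F^2/s\le\tfrac32\|X\|_F^2\quad\text{for all such }X. \tag{3.5}
$$

Assume that both events occur.

By the Cauchy–Schwarz inequality,

$$
K_t(\lambda)=\max_{p\ne0,\ \deg p\le q}\frac{p(\lambda)^2}{N_t(p)}. \tag{3.6}
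$$

Put $T=\max\{\tau,2L\}$ and $p_*=\pi/T^q=\sum_ia_i\lambda^i$. For $t\le T/2$, the location of the zeros of $\pi$ gives

$$
\sum_i|a_i|t^i\le\big((t+L)/T\big)^q\le1.
$$

Thus $N_t(p_*)\le300+1$, and

$$
K_t\ge p_*^2/301\qquad(t\le T/2). \tag{3.7}
$$

Since $\theta\le L\le T/2$, the doubling sequence contains a value $t\in(T/4,T/2]$. For this value and $\lambda\ge4t$, (2.2) gives $p_*(\lambda)\ge(\lambda/(8t))^q$. Because $301\le18^{2q}$, (3.7) implies (3.1) for these $\lambda$. For $\lambda<4t$, the right side of (3.1) is below one. The algorithm therefore stops with $t\le T/2$, and

$$
\frac{\lambda}{1+K(\lambda)}\le\frac{301\,\lambda}{1+\pi(\lambda)^2/T^{2q}}.
$$

At $\lambda=\lambda_j$, the right side equals $301\lambda_j\eta_j^2$ if $T=\tau$. If $T=2L$, it is at most $1204L$ by (2.3). This proves (3.3).

Now condition on $\Omega_1$ and $\Omega_2$. The columns of $\sqrt s\,(I+K(A))^{-1/2}Y$ are independent centred Gaussian vectors with covariance $\Sigma=K(A)(I+K(A))^{-1}$. We have $\Sigma\preceq I$ and $\Sigma\preceq K(A)$. Using (3.5) and $N_t(\psi_i)=1$, we find

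$$
\operatorname{tr}\Sigma\le\operatorname{rank}\Pi+\sum_{i=0}^q\|(I-\Pi)\psi_i(A)\|_F^2\le(q+1)(2k+1)+2k(q+1)\le10qk.
$$

For $C_0$ large, (2.6) and Markov's inequality give $\|\widehat\Sigma-\Sigma\|\le1/2$ with probability at least $0.99$. Since

$$
\widehat\Sigma-\Sigma=(I+K(A))^{-1/2}G(I+K(A))^{-1/2}-I,
$$

this is (3.4). ∎

Inequality (3.4) does not require any $\widehat v_i$ to be close to an eigenvector, so it tolerates mixing within the dominant subspace. We pass from it to the preconditioner by operator monotonicity, which was used for low-rank approximation of matrix functions in [22]. For $0<\vartheta\le t$, let $H(\vartheta)$ be the output of step 5 with $\vartheta$ in place of $\theta$, keeping $t$ and $Y$ fixed.

**Lemma 3.3.** *Suppose that (3.4) holds. For every $\vartheta\in(0,t]$, there is a function $g$ such that*

$$
\tfrac13g(A)\preceq A^{1/2}H(\vartheta)A^{1/2}\preceq2g(A)
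$$

*and, for all $\lambda>0$,*

$$
\tfrac16\min\{\lambda,\vartheta\}\le g(\lambda)\le\frac{\lambda}{1+K(\lambda)}+144\min\{\lambda,\vartheta\}.
$$

*Proof.* By (3.2), $H(\vartheta)$ is obtained by applying the scalar function $y\mapsto\max\{y^{-1},(\vartheta/t)y^{-1/(2q)}\}$ to $G$. This includes the complement of the range of $Y$, where $y=1$, because $\vartheta\le t$. Hence

$$
\tfrac12S\preceq H(\vartheta)\preceq S,\qquad S=G^{-1}+(\vartheta/t)G^{-1/(2q)}.
$$

Inversion reverses the order $\preceq$, and powers with exponent in $(0,1]$ preserve it by the Löwner–Heinz theorem. For $a=1$ and $a=1/(2q)$, (3.4) therefore gives

$$
\tfrac23(I+K(A))^{-a}\preceq G^{-a}\preceq2(I+K(A))^{-a}.
$$

The first assertion follows with

$$
g(\lambda)=\frac{\lambda}{1+K(\lambda)}+\frac{\vartheta x}{(1+K(\lambda))^{1/(2q)}},\qquad x=\lambda/t.
$$

From (3.6) and $N_t(p)\ge\sum_ia_i^2t^{2i}$, we obtain $K(\lambda)\le\sum_{i=0}^qx^{2i}$. Together with (3.1), this yields

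$$
\frac{\max\{1,x\}}{144}\le(1+K(\lambda))^{1/(2q)}\le3\max\{1,x\},\qquad
K(\lambda)\le\tfrac43\ \text{ if }x\le\tfrac12. \tag{3.8}
$$

The second term of $g$ is thus at most $144\vartheta\min\{x,1\}\le144\min\{\lambda,\vartheta\}$. For $x\ge1/2$, it is at least $\vartheta/6$. For $x\le1/2$, the first term is at least $3\lambda/7$. ∎

**Theorem 3.4.** *Let $A$ be SPD, $q\ge1$ and $2\le k<n/2$. Algorithm 3.1 uses $q$ rounds of at most $Cqk$ products and returns an sLMP $H$ with at most $Cqk$ vectors. With probability at least $0.97$,*

$$
\lambda_n(HA)\ge\lambda_n/18,\qquad\lambda_i(HA)\le C\rho_i\quad(i=1,\dots,n).
$$

*Proof.* Work on the event of Lemma 3.2 and apply Lemma 3.3 with $\vartheta=\theta$. Since $\theta\ge\lambda_n$, every $g(\lambda_j)$ is at least $\lambda_n/6$. Since $\theta\le L$, (3.3) gives $g(\lambda_j)\le C\max\{L,\lambda_j\eta_j^2\}$ for $j\le k$. For $j>k$, we have $g(\lambda_j)\le145\lambda_j$. The $i$th largest of the numbers $g(\lambda_j)$ is therefore at most $C\rho_i$. The result follows from the monotonicity of eigenvalues under $\preceq$. ∎

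By the classical estimate for outlying eigenvalues [1], preconditioned CG then reduces the energy-norm error by a factor $\varepsilon\in(0,1)$ within

$$
\min_{0\le i<n}\Big\{i+C\sqrt{\rho_{i+1}/\lambda_n}\,\log(2/\varepsilon)\Big\}
$$

iterations. If only the condition number matters, the usual sLMP with one cluster point is sufficient.

**Corollary 3.5.** *In Algorithm 3.1, keep only the $r$ pairs $(\widehat\lambda_i,\widehat v_i)$ with $\sigma_i^2>3$, and give them the common cluster point*

$$
\theta_*=\max\Big\{\theta,\ \frac{\widehat\lambda_r}{1+\sigma_r^2}\Big\}.
$$

*Let $H_*$ be the resulting sLMP, with $H_*=I$ and $\theta_*=\theta$ if $r=0$. With probability at least $0.97$, $\kappa(H_*A)\le C\rho_1/\lambda_n$.*

*Proof.* The numbers $\widehat\lambda_i/(1+\sigma_i^2)=t(1+\sigma_i^2)^{1/(2q)-1}$ are at most $t$ and nondecreasing in $i$. Thus $\theta_*\le t$, and $H_*$ agrees with $H(\theta_*)$ on $\widehat v_1,\dots,\widehat v_r$. On their orthogonal complement, $H_*=I$ and $H(\theta_*)$ has eigenvalues in $[1/4,1]$. Hence $H(\theta_*)\preceq H_*\preceq4H(\theta_*)$. On the event of Lemma 3.2, Lemma 3.3 gives

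$$
\kappa(H_*A)\le C(\rho_1+\theta_*)/\lambda_n .
$$

Since $\theta\le\rho_1$, it remains to bound $\widehat\lambda_r/(1+\sigma_r^2)$ when $r\ge1$. By (3.4), some eigenvalue $\lambda$ of $A$ satisfies

$$
\tfrac12(1+K(\lambda))\le1+\sigma_r^2\le\tfrac32(1+K(\lambda)).
$$

Then $K(\lambda)>5/3$. By (3.8), it follows that $\lambda>t/2$ and $t(1+K(\lambda))^{1/(2q)}\le6\lambda$. Consequently,

$$
\frac{\widehat\lambda_r}{1+\sigma_r^2}\le2t(1+K(\lambda))^{1/(2q)-1}\le\frac{12\lambda}{1+K(\lambda)}\le C\rho_1 .
$$

The last step uses (3.3) if $\lambda$ is one of the first $k$ eigenvalues, and $\lambda\le L$ otherwise. ∎

**Remark 3.6.** These bounds survive storage in low precision. Write $H^{-1}=I+ZZ^T$, where $Z$ has columns $(\widehat\lambda_i/\theta_i-1)^{1/2}\widehat v_i$. Let $\widetilde Z$ be $Z$ rounded entrywise with unit roundoff $u$. If $u^2\sum_i\widehat\lambda_i/\theta_i\le1$, then $\|\widetilde Z-Z\|\le1$. Thus $\|\widetilde Z^Tx\|^2\le2\|Z^Tx\|^2+2\|x\|^2$, and the same holds with $Z$ and $\widetilde Z$ exchanged. Replacing $H$ by $(I+\widetilde Z\widetilde Z^T)^{-1}$ therefore changes each preconditioned eigenvalue by at most a factor of three.

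### 3.2. Unavoidable Leakage

In this subsection, $\Lambda$ is fixed, $Q$ is a uniformly distributed (Haar) orthogonal matrix, and $A=Q\Lambda Q^T$. We fix a $(q,m)$-algorithm, condition on its seed, and assume that

$$
k\ge4000\,q^2m .
$$

Put $d=q(q+1)m$, so that $k\ge2000d$.

The proof has three steps. We confine the algorithm's information to a block Krylov space, bound the leakage from that space, and show that no preconditioner can compensate for it. The first step is a version of the block Krylov reduction of Chewi et al. [6] that preserves the number of rounds. Its proof exposes $Q$ gradually, as in [9].

**Lemma 3.7.** *There are a $\sigma$-field $\mathcal G$ and random subspaces $F$ and $E=QF$ with the following properties.*

1. *The subspaces $F$ and $E$, the restriction of $Q$ to $F$, and the output $H$ are $\mathcal G$-measurable.*
2. *Given $\mathcal G$, the restriction of $Q$ to $F^\perp$ is a uniformly distributed isometry onto $E^\perp$.*
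3. *The subspace $F$ has the same distribution as a random subspace of*
$$
\mathcal K=\operatorname{range}[\Omega,\Lambda\Omega,\dots,\Lambda^q\Omega],
$$
*where $\Omega\in\mathbb R^{n\times qm}$ is Gaussian. In particular, $\dim F\le d$.*

*Proof.* A uniform isometry maps a fixed subspace to a uniformly distributed one. Given its restriction to that subspace, it is again a uniform isometry between the orthogonal complements. The same holds for its inverse. Property 2 is therefore preserved when we enlarge $E$ using the current information and reveal $Q^T$ on the larger space. It is likewise preserved when we enlarge $F$ and reveal $Q$ on it.

Start with $E_0=F_0=\{0\}$. In round $r$, the query $X_r$ is determined by the information revealed so far. Choose a subspace $E'$ of dimension $\dim E_{r-1}+m$ that contains $E_{r-1}$ and the range of $X_r$. Reveal $Q^T$ on $E'$, and put $F'=Q^TE'$. Then set

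$$
F_r=F'+\Lambda F',
$$

reveal $Q$ on $F_r$, and put $E_r=QF_r$. The columns of $\Lambda Q^TX_r$ lie in $F_r$, so the answer $AX_r=Q(\Lambda Q^TX_r)$ is now determined.

Given the past, $F'$ is the sum of $F_{r-1}$ and a uniform $m$-dimensional subspace of $F_{r-1}^\perp$. It is thus distributed as $F_{r-1}+\operatorname{range}\Omega^{(r)}$, with a fresh Gaussian $\Omega^{(r)}\in\mathbb R^{n\times m}$. By induction, $F_r$ is distributed as a subspace of the span of the columns of $\Lambda^i\Omega^{(l)}$, for $0\le i\le r$ and $1\le l\le r$. In particular, $\dim F_r\le r(r+1)m$, so there is always room to choose $E'$.

Take $F=F_q$ and $\Omega=[\Omega^{(1)},\dots,\Omega^{(q)}]$, and let $\mathcal G$ be generated by everything revealed. ∎

We next show that no vector of $\mathcal K$ is too concentrated on the dominant coordinates. Let $J=\{j\le k:\lambda_j\ge2L\}$, and put $\omega_j=\tau^{2q}/\pi(\lambda_j)^2$ for $j\in J$.

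**Lemma 3.8.** *Suppose that $\tau\ge L$. With probability at least $0.97$, every $z\in\mathcal K$ satisfies*

$$
\sum_{j\in J}\omega_jz_j^2\le4\sum_{j>k}z_j^2,\qquad z_n^2\le\tfrac12\|z\|^2. \tag{3.9}
$$

*Proof.* Since $\tau>0$, the form $\langle p,\tilde p\rangle=\sum_{j>k}p(\lambda_j)\tilde p(\lambda_j)$ is an inner product on polynomials of degree at most $q$. Let $\pi_0,\dots,\pi_q=\pi$ be its monic orthogonal polynomials, and put $\varphi_i=\pi_i/\|\pi_i\|$. Their zeros lie in $[0,L]$, and the zeros of consecutive polynomials interlace [23, Section 3.3]. By the minimality of $\pi$,

$$
\sqrt k\,\tau^q=\|\pi\|\le\|(\lambda-L/2)^{q-i}\pi_i\|\le(L/2)^{q-i}\|\pi_i\|.
$$

On $[0,L]$, we have $|\pi_i|\le L^i$. For $\lambda\ge2L$, interlacing gives $\pi_{i+1}(\lambda)\ge(\lambda-L)\pi_i(\lambda)$, and hence $0<\pi_i(\lambda)\le L^{i-q}\pi(\lambda)$. Using $\tau\ge L$, we conclude that $|\varphi_i(\lambda_j)|\le2^{i-q}/\sqrt k$ for $j>k$, and $|\varphi_i(\lambda_j)|\le2^{i-q}/\sqrt{k\omega_j}$ for $j\in J$. Summing over $i$ yields

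$$
\sum_{i=0}^q\varphi_i(\lambda_j)^2\le\frac4{3k}\quad(j>k),\qquad
\omega_j\sum_{i=0}^q\varphi_i(\lambda_j)^2\le\frac4{3k}\quad(j\in J). \tag{3.10}
$$

Every $z\in\mathcal K$ can be written as $z=\sum_i\varphi_i(\Lambda)\Omega b_i$, with $b=(b_0,\dots,b_q)\in\mathbb R^d$. For a fixed unit vector $b$, the coordinates $z_j$ are independent centred Gaussians with variances

$$
\Big\|\sum_i\varphi_i(\lambda_j)b_i\Big\|^2\le\sum_i\varphi_i(\lambda_j)^2 .
$$

By orthonormality, the variances with $j>k$ sum to one. In view of (3.10), Lemma 2.3 applies to both $\sum_{j>k}z_j^2$ and $\frac34\sum_{j\in J}\omega_jz_j^2$, regarded as forms in $b$. With probability at least $0.98$, we obtain, for all $b$,

$$
\sum_{j>k}z_j^2\ge\tfrac12\|b\|^2,\qquad\sum_{j\in J}\omega_jz_j^2\le2\|b\|^2 .
$$

This proves the first inequality.

With probability at least $0.99$, the last row of $\Omega$ has squared norm at most $100qm$. In that case, (3.10) gives

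$$
z_n^2\le\frac{400qm}{3k}\|b\|^2\le\tfrac14\|b\|^2\le\tfrac12\|z\|^2 .\qquad∎
$$

Let $\Pi_\perp$ be the orthogonal projector onto $F^\perp$, and put $N=\dim F^\perp$. Let $\alpha_1\ge\dots\ge\alpha_N$ be the eigenvalues of the compression of $\Lambda$ to $F^\perp$, with orthonormal eigenvectors $y_1,\dots,y_N\in F^\perp$. Finally, define

$$
\lambda_*=\begin{cases}\lambda_n,&\tau\ge\lambda_{k+1},\\ \lambda_{n-k},&\tau<\lambda_{k+1}.\end{cases} \tag{3.11}
$$

**Lemma 3.9.** *On a $\mathcal G$-measurable event of probability at least $0.97$, we have $\alpha_{2i-1}\ge\rho_{3i-2}/4$ whenever $3i-2\le n$. On the same event, there is a $\mathcal G$-measurable vector $w$ with $\|\Pi_\perp w\|=1$ and $w^T\Lambda w\le2\lambda_*$.*

*Proof.* If $\tau\ge L$, take the event that (3.9) holds for all $z\in F$. It has probability at least $0.97$ by Lemmas 3.7 and 3.8. If $\tau<L$, no restriction is needed. In either case, interlacing gives $\alpha_l\ge\lambda_{l+d}$ for $l+d\le n$.

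We claim that $\alpha_l\ge\rho_l/4$ for $l\le k+1-d$. For these indices $\alpha_l\ge L$, so the claim holds if $\rho_l\le2L$. Otherwise, $\tau>L$ by (2.4), and at least $l$ indices $j$ satisfy $\lambda_j\eta_j^2\ge\rho_l>2L$. All of these lie in $J$. For $y$ supported on $J$ and $z\in F$, (3.9) gives

$$
\|y-z\|^2\ge\sum_{j\in J}\Big((y_j-z_j)^2+\frac{\omega_j}4z_j^2\Big)\ge\sum_{j\in J}\frac{\omega_j}{4+\omega_j}\,y_j^2\ge\frac14\sum_{j\in J}\eta_j^2y_j^2,
$$

where $y_j$ denotes the $j$th coordinate of $y$ in this display. Minimizing over $z$ gives the same lower bound for $y^T\Pi_\perp y$. Thus the principal submatrix of $\Lambda^{1/2}\Pi_\perp\Lambda^{1/2}$ indexed by $J$ dominates $\frac14\operatorname{diag}(\lambda_j\eta_j^2)$. The nonzero eigenvalues of $\Lambda^{1/2}\Pi_\perp\Lambda^{1/2}$ are the $\alpha_l$, so the claim follows by interlacing.

Now let $l=2i-1$. If $l\le k+1-d$, then $\alpha_l\ge\rho_l/4\ge\rho_{3i-2}/4$. Otherwise $i>d+1$, since $k\ge3d$. Then $k<l+d\le3i-2$, and

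$$
\alpha_l\ge\lambda_{l+d}=\rho_{l+d}\ge\rho_{3i-2}.
$$

It remains to choose $w$. If $\tau\ge L$, the second inequality in (3.9) gives $\|\Pi_\perp e_n\|^2\ge1/2$, where $e_n$ is the last coordinate vector. We take $w=e_n/\|\Pi_\perp e_n\|$. If $\tau<L$, we take the eigenvector belonging to $\alpha_N$ and use $\alpha_N\le\lambda_N\le\lambda_{n-k}$. ∎

The large and small directions in Lemma 3.9 are randomly oriented within $E^\perp$, so the preconditioner cannot distinguish between them. The next theorem makes this precise.

**Theorem 3.10.** *Let $\Lambda$ be any positive spectrum, let $4000q^2m\le k<n/2$, and let $A=Q\Lambda Q^T$ with $Q$ Haar distributed. Let $H$ be the output of any $(q,m)$-algorithm, which may depend on $\Lambda$. With probability at least $2/5$,*

$$
\frac{\lambda_i(HA)}{\lambda_n(HA)}\ge c\,\frac{\rho_{3i-2}}{\lambda_*}\qquad\text{for all }i\text{ with }3i-2\le n,
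$$

*where $\lambda_*$ is given by (3.11). In particular, $\kappa(HA)\ge c\rho_1/\lambda_*$ on this event.*

*Proof.* Condition on $\mathcal G$, within the event of Lemma 3.9. The matrix $P=H^{-1}$ is then fixed, and the eigenvalues of $HA$ are the min–max values of $x^TAx/x^TPx$. Let $\bar p$ be the mean eigenvalue of the compression of $P$ to $E^\perp$.

*The large eigenvalues.* The vectors $u_l=Qy_l$ form a uniformly distributed orthonormal basis of $E^\perp$. The variables $u_l^TPu_l$ are therefore nonnegative and exchangeable, with mean $\bar p$. Their running averages form a reverse martingale. By Doob's maximal inequality, with probability at least $0.99$,

$$
\sum_{j=1}^lu_j^TPu_j\le100\,l\,\bar p\qquad\text{for all }l\le N.
$$

Assume this, and let $U=\operatorname{span}\{u_1,\dots,u_{2i-1}\}$. The compression of $P$ to $U$ has trace at most $200i\bar p$, so its $i$th largest eigenvalue is at most $200\bar p$. Hence $x^TPx\le200\bar p\|x\|^2$ on an $i$-dimensional subspace of $U$. On all of $U$, we have $x^TAx\ge\alpha_{2i-1}\|x\|^2$. It follows that

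$$
\lambda_i(HA)\ge\frac{\rho_{3i-2}}{800\,\bar p}\qquad\text{whenever }3i-2\le n. \tag{3.12}
$$

*The smallest eigenvalue.* Write $Qw=a+v$, where $a\in E$ is fixed and $v$ is uniform on the unit sphere of $E^\perp$. Represent $v$ as $\xi/\|\xi\|$, with $\xi$ standard Gaussian in $E^\perp$. The variable $Z=\xi^TP\xi/(N\bar p)$ is a weighted sum of squared Gaussians, with weights $\beta_l\ge0$ that sum to one. For $\delta>0$,

$$
\Pr(Z\le\delta)\le e\,\mathbb Ee^{-Z/\delta}=e\prod_l(1+2\beta_l/\delta)^{-1/2}\le e\sqrt{\delta/2}.
$$

Take $\delta=10^{-4}$ and use $\Pr(\|\xi\|^2>100N)\le0.01$. This gives $v^TPv\ge10^{-6}\bar p$ with probability at least $0.97$.

The average of $(a+v)^TP(a+v)$ and $(a-v)^TP(a-v)$ is at least $v^TPv$, and $v$ has the same distribution as $-v$. Hence $(Qw)^TP(Qw)\ge10^{-6}\bar p$ with probability at least $0.485$. In that case,

$$
\lambda_n(HA)\le\frac{w^T\Lambda w}{(Qw)^TP(Qw)}\le\frac{2\cdot10^6\lambda_*}{\bar p}. \tag{3.13}
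$$

Inequalities (3.12) and (3.13) hold together with probability at least $0.97\,(0.485-0.01)>2/5$. Dividing one by the other eliminates $\bar p$. ∎

**Corollary 3.11.** *Let $4000q^2\le k<n/2$, and suppose that $\lambda_{n-k}\le2\lambda_n$ or $\tau\ge\lambda_{k+1}$. Then*

$$
\kappa_{\rm opt}(\Lambda;q,m)\ge c\,\frac{\rho_1}{\lambda_n}\quad\text{if }m\le\frac{k}{4000q^2},
\qquad
\kappa_{\rm opt}(\Lambda;q,m)\le C\,\frac{\rho_1}{\lambda_n}\quad\text{if }m\ge Cqk .
$$

*The upper bound is attained by an sLMP with one cluster point, constructed without knowledge of $\Lambda$.*

*Proof.* The upper bound is Corollary 3.5. For the lower bound, an algorithm that succeeds with probability $2/3$ for every $Q$ also does so for Haar $Q$. Since $2/3+2/5>1$, its success event meets the event of Theorem 3.10. Finally, $\lambda_*\le2\lambda_n$ by assumption. ∎

If neither hypothesis holds, (2.4) gives $\rho_1\le2\lambda_{k+1}$. The upper bound is then $C\lambda_{k+1}/\lambda_n$ and the lower bound is $c\lambda_{k+1}/\lambda_{n-k}$. The remaining gap concerns only the $k$ smallest eigenvalues, which a preconditioner built from dominant eigenpairs does not aim to move.

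## 4. Results for Model Spectra

We now evaluate the bounds analytically on three types of spectrum. In this section, $\asymp$ and $\lesssim$ hide constants that depend only on $q$ and, where it appears, the decay exponent $\gamma$.

### 4.1. Algebraic decay

For regularly decaying spectra, the two theorems determine the optimal condition number at one and the same budget.

**Proposition 4.1.** *Fix $q\ge1$ and $\gamma>0$ with $2q\gamma\ne1$. Let $n$ be even and $\Gamma>0$. Let $\lambda_j=1+\Gamma j^{-\gamma}$ for $j\le n/2$, and $\lambda_j=1$ otherwise. If $m$ and $n/m$ are sufficiently large in terms of $q$ and $\gamma$, then*

$$
\kappa_{\rm opt}(\Lambda;q,m)\asymp1+\Gamma\min\big\{1,\ m^{-\gamma}(n/m)^{\beta}\big\},\qquad\beta=\max\Big\{0,\frac1{2q}-\gamma\Big\}.
$$

*Proof.* Let $2\le k\le n/4$, so that $\lambda_*=1$ and $L\asymp1+\Gamma k^{-\gamma}$. By (2.2),

$$
\rho_1\asymp\max\Big\{L,\ \max_{j\le k}\lambda_j\min\{1,(\tau/\lambda_j)^{2q}\}\Big\}.
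$$

Since $\lambda_j\le2^\gamma\lambda_{j+1}$ for $j\le k$, this gives $\rho_1\asymp\max\{L,\min\{\lambda_1,\tau\}\}$.

The trial polynomial $(\lambda-1)^q$ shows that $\tau\lesssim\Gamma k^{-\gamma}(n/k)^\beta$. If $\beta=0$, it follows that $\rho_1\asymp L$.

If $\beta>0$, we need the reverse bound on $\tau$. The eigenvalues with $n/4<j\le n/2$ have spacing $\gtrsim\Gamma n^{-\gamma-1}$. All but $n/8$ of them are therefore at distance $\gtrsim\Gamma n^{-\gamma}$ from each of the $q$ zeros of $\pi$. Thus $k\tau^{2q}\gtrsim n(\Gamma n^{-\gamma})^{2q}$, which is $\tau\gtrsim\Gamma k^{-\gamma}(n/k)^\beta$.

In both cases, $\rho_1\asymp1+\Gamma\min\{1,k^{-\gamma}(n/k)^\beta\}$. This expression changes by a bounded factor when $k$ does. The result follows from Corollary 3.11, applied with $k=4000q^2m$ and with $k=\lfloor m/(Cq)\rfloor$. ∎

Thus $q$ rounds match $m$ exact eigenpairs, up to a constant, when $\gamma>1/(2q)$. When $\gamma<1/(2q)$, no algorithm does so uniformly in $n$, $m$ and $\Gamma$. For example, take $1/2<\gamma<1$ and $\Gamma=m^\gamma$. One round of $m$ products then gives a bounded condition number, although the effective dimension used in [15] is of order $m^\gamma n^{1-\gamma}$.

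### 4.2. Single-pass Nyström approximation

The next example shows that the Nyström preconditioner itself, and not only its known bound, can be far from optimal. For Gaussian $\Omega\in\mathbb R^{n\times m}$ and $B=A-\mu I$, the single-pass Nyström approximation is

$$
\widehat B=B\Omega(\Omega^TB\Omega)^{-1}\Omega^TB.
$$

Its eigenvalues, shifted back by $\mu$, serve as eigenvalue estimates for $A$.

**Proposition 4.2.** *Let $m\ge C$, let $n\ge16m$ be even, and put $\nu=(n/m)^{1/4}$. Let $\lambda_1=1+\nu$, let $\lambda_j=1+\nu^{-2}$ for $2\le j\le n/2$, and let $\lambda_j=1$ otherwise.*

1. *With one round of at most $m$ products, Corollary 3.5 gives $\kappa(H_*A)\le C$ with probability at least $0.97$.*
2. *With probability at least $0.9$, every sLMP built from the single-pass Nyström eigenpairs has $\kappa(HA)\ge c\nu$. This holds for every shift $\mu\in[0,1]$, every number of retained pairs, and all cluster points $\theta_i\ge1$.*

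*Proof.* For the first part, take $k=\lfloor m/C\rfloor$. The trial polynomial $\lambda-1$ gives $\tau^2\le n\nu^{-4}/(2k)=m/(2k)$. Hence $\rho_1$ is bounded, by (2.4).

For the second part, put $\delta=1-\mu+\nu^{-2}\in[\nu^{-2},2]$. Apply the standard singular-value bounds for Gaussian matrices [24] to $Q^T\Omega$, to its first row, and to its first $n/2$ rows. With probability at least $0.9$, they give, for all $\mu\in[0,1]$,

$$
\|B\Omega\|^2\le C(\nu^2m+\delta^2n),\qquad\Omega^TB\Omega\succeq c\,\delta n\,I.
$$

Therefore

$$
\|\widehat B\|\le C\big(\nu^2m/(\delta n)+\delta\big)\le3C.
$$

All eigenvalue estimates are thus bounded by an absolute constant. It follows that $H\succeq cI$ and $\lambda_1(HA)\ge c\nu$.

On the other hand, $H$ is the identity on a subspace of codimension at most $m$. This subspace contains an eigenvector of $A$ with eigenvalue one, so $\lambda_n(HA)\le1$. ∎

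Here $\kappa(A)=1+\nu$. The preconditioner of [15], which corresponds to $\mu=1$, therefore gains at most a constant factor on this matrix.

### 4.3. A spectral gap

Suppose that $\lambda_k\ge2\max\{L,\tau\}$. Then (2.2) gives

$$
\rho_1\asymp\lambda_{k+1}+\tau\,(\tau/\lambda_k)^{2q-1}.
$$

This can be much smaller than $\lambda_{k+1}+\tau$, a level below which the a priori estimate of [3] does not fall.

The test matrix of [12] has such a gap. There $n=5000$, $k=100$ and $\lambda_k=10^{14}$, and the remaining eigenvalues are equally spaced between $10^{12}$ and $1$. For $q=1$, we find $\tau\approx2\times10^{12}$ and $\max_j\lambda_j\eta_j^2\approx4\times10^{10}$. This level is far above the traditional cluster point $1$, but below $(\lambda_{k+1}+\lambda_n)/2$ and $\lambda_{k+1}$. It is consistent with the observation in [12] that the latter two choices remain effective with randomized eigenpairs. The comparison is only illustrative, since it ignores our constants and the differences between the eigensolvers.

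## 5. Conclusion

We have characterized the preconditioning that can be obtained from $q$ rounds of matrix–vector products. The governing quantities are the leakage levels $\lambda_j\eta_j^2$, which are determined by one orthogonal polynomial of the trailing spectrum. An sLMP attains them when each cluster point is the larger of a base value in $[\lambda_n,\lambda_{k+1}]$ and a computed leakage level. If $\lambda_{n-k}\le2\lambda_n$ or $\tau\ge\lambda_{k+1}$, an algorithm with the same number of rounds and a factor $Cq^3$ fewer products improves on its condition number by at most an absolute constant. This remains true with adaptive queries, a dense preconditioner and prior knowledge of the spectrum.

The lower bound concerns ratios of preconditioned eigenvalues. It is not a lower bound on CG iterations, which also depend on fine clustering and on the right-hand side. Our constants are large, and we have not tested Algorithm 3.1 numerically. Apart from Remark 3.6, the analysis assumes exact arithmetic, and a rounding-error analysis of the construction remains open.

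## References

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986).

[2] A. Bakshi and S. Narayanan, *Krylov methods are (nearly) optimal for low-rank approximation*, arXiv:2304.03191, 2023.

[3] O. Balabanov, C. Ju, K. He, A. Jeendgar, and M. W. Mahoney, *Preconditioning via randomized range deflation (RandRAND)*, arXiv:2509.19747, 2025.

[4] T. Chen and E. Hallman, *Krylov-aware stochastic trace estimation*, SIAM J. Matrix Anal. Appl., 44 (2023).

[5] T. Chen, C. Huber, E. Lin, and H. Zaid, *Preconditioning without a preconditioner: faster ridge-regression and Gaussian sampling with randomized block Krylov subspace methods*, arXiv:2501.18717, 2025.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

[7] M. B. Cohen, J. Nelson, and D. P. Woodruff, *Optimal approximate matrix product in terms of stable rank*, in Proc. ICALP, 2016.

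[8] I. Daužickaitė, A. S. Lawless, J. A. Scott, and P. J. van Leeuwen, *Randomised preconditioning for the forcing formulation of weak constraint 4D-Var*, Q. J. R. Meteorol. Soc., 147 (2021).

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[10] Y. Diouane, S. Gürol, O. Mouhtal, and D. Orban, *An efficient scaled spectral preconditioner for sequences of symmetric positive definite linear systems*, preprint, 2024.

[11] Y. Diouane, S. Gürol, O. Mouhtal, and D. Orban, *Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems*, arXiv:2610.28808, 2026.

[12] H. Elzayyadi and J. M. Tabeart, *The influence of the cluster point on rounding errors and sensitivity in the spectral limited-memory preconditioner*, arXiv:2609.27652, 2026.

[13] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096, 2026.

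[14] M. Fisher, J. Nocedal, Y. Trémolet, and S. J. Wright, *Data assimilation in weather forecasting: a case study in PDE-constrained optimization*, Optim. Eng., 10 (2009).

[15] Z. Frangella, J. A. Tropp, and M. Udell, *Randomized Nyström preconditioning*, SIAM J. Matrix Anal. Appl., 44 (2023).

[16] L. Giraud and S. Gratton, *On the sensitivity of some spectral preconditioners*, SIAM J. Matrix Anal. Appl., 27 (2006).

[17] S. Gratton, A. Sartenaer, and J. Tshimanga, *On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides*, SIAM J. Optim., 21 (2011).

[18] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011).

[19] P. Kacham and D. P. Woodruff, *Lower bounds on adaptive sensing for matrix recovery*, arXiv:2311.17281, 2023.

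[20] V. Koltchinskii and K. Lounici, *Concentration inequalities and moment bounds for sample covariance operators*, Bernoulli, 23 (2017).

[21] B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Ann. Statist., 28 (2000).

[22] D. Persson and D. Kressner, *Randomized low-rank approximation of monotone matrix functions*, SIAM J. Matrix Anal. Appl., 44 (2023).

[23] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[24] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
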